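# OPTIMAL SPLITS FOR DECISION TREES WITH SMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal-split theorem for kernel density decision trees says that the best threshold is a changepoint whenever the splitting functions are piecewise-linear. It excludes every continuous kernel, and in particular the sigmoid splits of most soft decision trees. We extend it to rational splitting functions with real poles and nonnegative coefficients. On an interval where these have $m$ poles in total, the gain has at most $m-1$ local maxima. The bound is sharp, does not depend on the number of classes, and holds for a cone of losses containing entropy, Gini impurity, and mean squared error. The case $m=1$ gives the earlier theorem for these losses. Sigmoid splits on $n$ samples need only $n-1$ candidate thresholds, as crisp splits do, and the Laplace kernel needs one interior candidate per gap in the data. We also answer the question of whether piecewise-polynomial kernels admit such a theorem. Splitting functions of degree $D$ need at most $2D-2$ interior candidates per piece for Gini impurity and mean squared error, and $O(qD\min(q,D))$ for entropy with $q$ classes.

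## 1 INTRODUCTION

A conventional decision tree can be grown quickly because each node has few splits to consider. A feature observed on $n$ samples can be thresholded in at most $n-1$ ways, and CART (Breiman et al., 1984) tests all of them in one scan.

A fuzzy decision tree (FDT) divides each sample between the two children according to a splitting function. The gain then varies continuously with the threshold and usually has several local maxima. To be sure of finding the best split, one needs to know how many there can be and how to locate them.

The paper that introduced kernel density decision trees (KDDTs) settles one case (Anonymous, Theorem 1). If the splitting functions are continuous and piecewise-linear and the loss has negative semidefinite Hessian, then the gain is convex between changepoints, so some changepoint is optimal. For KDDTs this requires piecewise-constant kernels. Its authors ask whether some class of piecewise-polynomial kernels has an analogous theorem.

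Once the splitting functions are curved, convexity fails. We replace it with an inequality of higher order. If the splitting functions are rational functions of a suitable form with $m$ poles in total, then the gain $g$ satisfies
$$(Q\,g')^{(2m-1)}\ge 0$$
for an explicit positive polynomial $Q$ that depends on neither the labels nor the loss. This bounds the number of local maxima and gives a procedure for finding all of them.

Our contributions are:

- A sharp bound of $m-1$ interior candidates per piece, which gives $n-1$ candidates for sigmoid splits and one per gap for the Laplace kernel (Theorem 1, Corollary 2).
- Near-linear threshold searches for these two kernels (Proposition 3).
- A candidate theorem for all piecewise-polynomial kernels (Theorem 4).
- Lower bounds showing that the constants $m-1$ and $2D-2$ are exact, that the loss must be restricted, and that polynomial kernels incur a dependence on the number of classes (Theorem 5).

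## 2 RELATED WORK

For crisp trees, Fayyad & Irani (1992) show that entropy is optimized at class boundaries, and Elomaa & Rousu (1999; 2000) extend and refine this for other criteria. Tsang et al. (2011) fit trees to data given as probability densities and prove end-point theorems, including for intervals on which the class masses grow linearly. The closest result to ours is the KDDT theorem above; that model is developed further by Good (2024). These end-point theorems identify intervals whose interior can be skipped. We treat intervals whose interior can contain the optimum.

Sigmoid splits are standard in soft trees (Jordan & Jacobs, 1994; Suárez & Lutsko, 1999; İrsoy et al., 2012), where they are fitted by local optimization. We know of no earlier sharp bound on the number of local maxima of their gain. Modes of a density estimate can be counted using total positivity (Karlin, 1968; Silverman, 1981), but that method concerns linear combinations of kernels, and the gain is nonlinear.

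Several of our tools are classical. The splitting functions in Theorem 1 are the rational Pick functions (Donoghue, 1974). Counting zeros through the imaginary part of a function along a cut is an idea associated with Petrov (1988). The Wronskian argument for Theorem 4(b) follows Voorhoeve & van der Poorten (1975). Running sums for Laplace-type kernels are used in density estimation by Hofmeyr (2018).

## 3 METHODS

Fix a node and a feature. Sample $i\in[n]$ has feature value $X_i$, label $Y_i\in\mathbb R^q$, and membership $u_i>0$, normalized so that $\sum_i u_i=1$. For classification, $q\ge2$ and each $Y_i$ is a probability vector. Let $\mathcal Y$ be the convex hull of the labels and let $\bar y=\sum_i u_iY_i$.

The threshold $t$ ranges over an interval $[t_-,t_+]$ of the extended real line. A continuous splitting function $\sigma_i(t)\in[0,1]$ gives the fraction of sample $i$ sent left. In a KDDT, $t_\pm$ are the bounds imposed by the node's ancestors, and
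$$\sigma_i(t)=\frac{\Phi_i(t)-\Phi_i(t_-)}{\Phi_i(t_+)-\Phi_i(t_-)},\tag{1}$$
where $\Phi_i$ is the CDF of the kernel at sample $i$. Put
$$w=\sum_i u_i\sigma_i,\qquad s=\sum_i u_i\sigma_iY_i .$$
For a continuous concave loss $L$ on $\mathcal Y$, the gain is
$$g=L(\bar y)-wL\Big(\frac{s}{w}\Big)-(1-w)L\Big(\frac{\bar y-s}{1-w}\Big),$$
where a child of mass zero contributes zero. The gain is continuous and nonnegative, and it vanishes when $w\in\{0,1\}$.

### 3.1 LOSSES

Call $L$ **entropic** if it is a uniform limit on $\mathcal Y$ of functions
$$\lambda_0(v)-\sum_{k=1}^K\lambda_k(v)\log\lambda_k(v),\tag{2}$$
where $K$ is arbitrary, every $\lambda_k$ is affine, and $\lambda_1,\dots,\lambda_K>0$ on $\mathcal Y$. These losses are continuous and concave. They form a convex cone, since $c\lambda\log\lambda$ and $(c\lambda)\log(c\lambda)$ differ by an affine function.

The cone contains the usual criteria. Write $\psi_c(v)=(v+c)\log(1+v/c)-v$.

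- **Entropy** $-\sum_k v_k\log v_k$ is obtained from $\lambda_k=v_k+\eta$ as $\eta\downarrow0$. With nonnegative regression labels, the same formula gives the Poisson deviance criterion.
- **Gini impurity and mean squared error** have the same gain as the *quadratic loss* $-\|v\|^2$. This is entropic because $2c\,\psi_c(v)\to v^2$ uniformly on bounded sets as $c\to\infty$.
- **Tsallis entropies** $1-\sum_kv_k^\alpha$ with $1<\alpha<2$ are entropic. By scaling, $\int_0^\infty\psi_c(v)c^{\alpha-2}\,dc$ is a positive multiple of $v^\alpha$, and it is a uniform limit of Riemann sums for $v\in[0,1]$.

### 3.2 OPTIMAL SPLITTING WITH SMOOTH KERNELS

We state the result for general FDTs and then apply it to particular kernels.

#### 3.2.1 General Fuzzy Decision Trees

Let $e_a(x)=1/(a-x)$ for $a\in\mathbb R$, and let $e_\infty(x)=x$. An open interval $I$ of thresholds is a **piece of order $m$** if there are an increasing homeomorphism $x:I\to J$ onto an open interval and a set $\mathcal A\subset(\mathbb R\setminus J)\cup\{\infty\}$ of $m$ poles such that
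$$\sigma_i=b_i+\sum_{a\in\mathcal A}c_{i,a}\,e_a(x)\quad\text{on } I,\qquad b_i\in\mathbb R,\quad c_{i,a}\ge0,\tag{3}$$
for all $i$. Poles whose coefficients all vanish are discarded. The form (3) is preserved by the normalization (1), so for a KDDT it suffices to check it for the CDFs.

If $m=0$, the gain is constant on $I$. If $m\ge1$, then $w$ is strictly increasing, so $0<w<1$ on $I$. We regard everything as a function of $x$ and define
$$Z(x)=\prod_{a\in\mathcal A\setminus\{\infty\}}(a-x),\qquad Q=Z^2\,w(1-w).$$
Then $Q$ is a polynomial of degree at most $2m$, and it is positive on $J$. The following theorem is proven in Appendix B.

**Theorem 1.** *Let $L$ be entropic. On a piece of order $m\ge1$, the gain is analytic in $x$ and*
$$\frac{d^{2m-1}}{dx^{2m-1}}\Big(Q\,\frac{dg}{dx}\Big)\ge0.\tag{4}$$
*Hence $g$ is constant on the piece or has at most $m-1$ local maxima in it. If finitely many changepoints divide $[t_-,t_+]$ into pieces of orders $m_1,m_2,\dots$, then an optimal threshold lies among the endpoints of the pieces and these local maxima, of which there are at most $\sum_j\max(m_j-1,0)$.*

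Piecewise-constant kernels give pieces of order at most one, with $x=t$ and $\mathcal A\subseteq\{\infty\}$. There are then no interior candidates, which is the conclusion of the KDDT theorem. That theorem permits a general concave loss in the linear case. Theorem 5(b) shows that this generality is impossible already at order two.

**Corollary 2.** *Let $L$ be entropic and fix a bandwidth $h>0$. The following hold at every node of a KDDT, and at every node of an FDT whose splitting functions are the kernel CDFs.*

*(a) For the logistic kernel, whose CDF is the sigmoid $\Phi_i(t)=1/(1+e^{-(t-X_i)/h})$, either $g\equiv0$ or $g$ has at most $n-1$ local maxima, one of which is optimal. If each kernel is a mixture of $r$ translates of this kernel, the bound is $nr-1$.*

*(b) For the Laplace kernel $e^{-|t-X_i|/h}/(2h)$, it suffices to test the data values and at most one point in each gap between consecutive data values.*

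*(c) If every kernel has finitely many pieces of the form $\alpha e^{t/h}+\beta e^{-t/h}$ with $\alpha,\beta\ge0$, it suffices to test the changepoints and at most one point in each interval they determine.*

*Proof.* Put $x=e^{t/h}$ and $a_i=e^{X_i/h}$. The sigmoid is $x/(x+a_i)=1+a_ie_{-a_i}(x)$. So $(t_-,t_+)$ is a single piece of order at most $n$, or at most $nr$ for mixtures.

The Laplace CDF is $e_\infty(x)/(2a_i)$ for $t<X_i$ and $1+a_ie_0(x)/2$ for $t>X_i$. Each gap therefore has order two, and each outer ray has order one. In (c), the poles again lie in $\{0,\infty\}$.

In all cases $g(t_\pm)=0$, and Theorem 1 applies. ∎

#### 3.2.2 Efficient Optimal Splitting

Inequality (4) also locates the candidates. Let $F=Qg'$. Then $F^{(2m-2)}$ is monotone, and each lower derivative is monotone between the sign changes of the derivative above it. Working downward finds every sign change of $g'$ by solving at most
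$$1+2+\dots+(2m-1)=m(2m-1)$$
monotone scalar equations, each of which can be handled by bisection. This is Algorithm 1 in Appendix A.

For the Laplace kernel, $m\le2$ and the result is a CART-like scan. For the sigmoid, $m$ can equal $n$, and standard interpolation is faster when only the best split is wanted. Below, arithmetic, rounding, $\exp$, and $\log$ have unit cost.

**Proposition 3.** *Let $L$ be entropy or the quadratic loss.*

*(a) For the Laplace kernel, consider a compact interval inside $(t_-,t_+)$, such as the one allowed by a minimum leaf mass. An optimal threshold in it can be found with $O(n\log n+nq)$ operations and at most $6(n-1)$ monotone scalar equations. Each equation costs $O(q)$ to evaluate.*

*(b) For an FDT with the sigmoid splitting functions of Corollary 2(a), $\|Y_i\|\le1$, and $0<\varepsilon<1$, a threshold whose gain is within $\varepsilon$ of optimal can be found with $O(n\log n+nq\log^{O(1)}(2/\varepsilon))$ operations, for every bandwidth.*

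### 3.3 PIECEWISE-POLYNOMIAL KERNELS

Polynomials of degree two or more do not have the form (3) in the coordinate $t$, so they need a separate argument. It is given in Appendix C.

**Theorem 4.** *Suppose that on an open interval $I$ each $\sigma_i$ is a polynomial of degree at most $D$, and is either constant or takes its values in $(0,1)$. Suppose that $g$ is not constant on $I$.*

*(a) For the quadratic loss, $g$ has at most $2D-2$ local maxima in $I$. They are roots of $U'V-UV'$, where $U=\|s-w\bar y\|^2$ and $V=w(1-w)$.*

*(b) For entropy with $q$ classes, $g$ has at most $4qD\min(q,D)$ local maxima in $I$.*

The condition on the values is automatic for monotone splitting functions. Thus, for every piecewise-polynomial kernel, an optimal threshold lies among the changepoints and a number of interior points per piece that is independent of $n$. With the quadratic loss, the triangular kernel needs at most two per piece and the Epanechnikov kernel at most four.

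## 4 EXAMPLES

The following examples, constructed in Appendix D, show how much room is left in these bounds.

**Theorem 5.**

*(a) For every $n\ge2$ there is a two-class dataset of $n$ weighted samples whose sigmoid gain has at least $n-1$ local maxima for every continuous strictly concave loss.*

*(b) For two samples with distinct feature values, different classes, and equal weights, the sigmoid gain can have arbitrarily many local maxima as the loss ranges over analytic concave functions.*

*(c) The bound $2D-2$ of Theorem 4(a) is attained with two classes for every $D\ge2$. With increasing splitting functions, $D-1$ local maxima can occur for every continuous strictly concave loss.*

*(d) With increasing quadratic splitting functions, the entropy gain can have $\lfloor(q-1)/4\rfloor$ local maxima in one piece.*

By (a), Theorem 1 is sharp at every order and for each of entropy, Gini impurity, and mean squared error. By (c) and (d), the worst case in Theorem 4(b) is $\Theta(D)$ for fixed $q$ and $\Theta(q)$ for fixed $D\ge2$.

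## 5 DISCUSSION

Optimal splitting does not require discontinuous kernels. The sigmoid is analytic, yet it needs no more candidates than a crisp split, whereas the box kernel has up to $2n$ changepoints. The price of smoothness is that the interior candidates depend on the labels and the loss, and must be found by solving equations.

The choice of kernel also matters more than its shape suggests. Piecewise-linear kernels and the Laplace kernel both give each splitting function three coefficients per piece. Under entropy, the former can produce a number of local maxima per piece proportional to the number of classes. The latter produces at most one.

Three questions remain open. Our theorems do not cover the Gaussian kernel. The example attaining $2D-2$ is not monotone, so for kernels the constant in Theorem 4(a) is determined only within a factor of two. Finally, we do not know the order of growth in Theorem 4(b) when $q$ and $D$ are both large.

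## REPRODUCIBILITY STATEMENT

All results are proven in the text or the appendices. None relies on numerical computation.

## REFERENCES

Anonymous. Kernel density decision trees. Manuscript under double-blind review.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

T. Elomaa and J. Rousu. General and efficient multisplitting of numerical attributes. *Machine Learning*, 36, 1999.

T. Elomaa and J. Rousu. Generalizing boundary points. In *AAAI*, 2000.

U. M. Fayyad and K. B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8, 1992.

J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, CMU-RI-TR-24-69, 2024.

D. P. Hofmeyr. Fast exact univariate kernel density estimation. arXiv:1806.00690, 2018.

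O. İrsoy, O. T. Yıldız, and E. Alpaydın. Soft decision trees. In *ICPR*, 2012.

M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6, 1994.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

G. S. Petrov. The Chebyshev property of elliptic integrals. *Functional Analysis and Its Applications*, 22, 1988.

B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society B*, 43, 1981.

E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *Journal für die reine und angewandte Mathematik*, 146, 1916.

A. Suárez and J. F. Lutsko. Globally optimal fuzzy decision trees for classification and regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21, 1999.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

S. Tsang, B. Kao, K. Y. Yip, W.-S. Ho, and S. D. Lee. Decision trees for uncertain data. *IEEE Transactions on Knowledge and Data Engineering*, 23(1):64–78, 2011.

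M. Voorhoeve and A. J. van der Poorten. Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 37, 1975.

## A ALGORITHMS

**Algorithm 1.** Find the interior candidates of a piece of order $m\ge2$.

1. Set $F\leftarrow Qg'$ and $R\leftarrow\emptyset$.
2. For $j=2m-2,\dots,0$:
   - Cut the search interval at the points of $R$. The function $F^{(j)}$ is monotone on each part.
   - On each part where $F^{(j)}$ has opposite signs at the two ends, solve $F^{(j)}=0$.
   - Replace $R$ by the set of solutions.
3. Return the points of $R$ where $F$ changes from positive to negative.

After round $j$, the set $R$ consists of all sign changes of $F^{(j)}$. None is missed at a cut, because the cuts are local extrema of $F^{(j)}$.

**Proof of Proposition 3(a).** Sort the samples. On each gap, $(w,s)=\alpha+\beta x-\gamma/x$, and the three coefficient vectors are prefix and suffix sums over the samples. All of them can be computed in $O(nq)$ operations.

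Every $\sigma_i$ lies in $(0,1)$ on the search interval, so the formula for $g$ on a piece is analytic up to its ends. The functions $g,F,F',F''$ each cost $O(q)$ to evaluate. Algorithm 1 solves at most six equations per gap. Comparing the gain at its outputs, at the data values in the search interval, and at the two ends gives an optimum. ∎

**Proof of Proposition 3(b).** Rescale so that $h=1$. With $H$ the binary entropy and $p_k=s_k/\bar y_k$, omitting empty classes, the two gains are
$$H(w)-\sum_k\bar y_kH(p_k)\qquad\text{and}\qquad\frac{\sum_ks_k^2}{w}+\frac{\sum_k(\bar y_k-s_k)^2}{1-w}-\|\bar y\|^2 .$$

Changing every $\sigma_i$ by at most $\delta\le1$ changes $g$ by $O(\sqrt\delta)$. For entropy this holds because $H$ is $\frac12$-Hölder. For the quadratic loss it holds because $|\partial g/\partial\sigma_i|\le6u_i$.

On the strip $|\operatorname{Im}t|\le\pi/4$, both $\sigma_i$ and $1-\sigma_i$ lie in the convex sector $\{0<|z|\le1,\ |\arg z|\le\pi/4\}$. So do $w$, $1-w$, $p_k$, and $1-p_k$. Also $|\sum_ks_k^2|\le(\sum_iu_i|\sigma_i|)^2\le2|w|^2$, and likewise for the right child. Hence $g$ is analytic on the strip and bounded there by an absolute constant.

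It follows that interpolation at $B+1$ Chebyshev points of any unit interval has error $e^{-\Omega(B)}$, and amplifies errors in the sampled values by $O(\log B)$ (Trefethen, 2013, Theorems 8.2 and 15.2).

Take $B=\lceil C\log(2/\varepsilon)\rceil$ for a large absolute constant $C$. Consider the $O(nB)$ integer unit cells that meet some window $[X_i-B,X_i+B]$. On each interval outside these cells, every $\sigma_i$ varies by at most $e^{-B}$, so ignoring those intervals loses $O(e^{-B/2})$.

In each cell, round $\sigma_i$ to $0$ or $1$ if its window misses the cell, and collect these samples by prefix sums. Each sample is evaluated explicitly in $O(B)$ cells, so all interpolation values cost $O(nqB^2)$. Each interpolant can be maximized to accuracy $e^{-B}$ in $B^{O(1)}$ operations by Sturm sequences and bisection. The best point found has total error $e^{-\Omega(B)}\le\varepsilon$. ∎

## B PROOF OF OPTIMALITY OF CANDIDATE THRESHOLDS

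We first prove (4) for a single binary relative entropy,
$$\mathrm{KL}(p\,\|\,w)=p\log\frac pw+(1-p)\log\frac{1-p}{1-w}.$$

**Lemma 6.** *Let $J$, $\mathcal A$, and $m\ge1$ be as in (3). Let $p$ and $w$ each have the form $b+\sum_{a\in\mathcal A}c_ae_a$ with every $c_a>0$, and let both map $J$ into $(0,1)$. Put $\varphi=\mathrm{KL}(p\,\|\,w)$ and $Q=Z^2w(1-w)$. Then $(Q\varphi')^{(2m-1)}\ge0$ on $J$.*

*Proof.* Differentiation gives
$$F:=Q\varphi'=Q\,p'\ell-Z^2w'(p-w),\qquad \ell=\log\frac p{1-p}-\log\frac w{1-w}.\tag{5}$$

*Continuation.* Each $e_a$ maps the upper half-plane into itself. Hence so do $p$, $w$, $p/(1-p)$, and $w/(1-w)$. The last two are positive on $J$. Using principal logarithms, (5) therefore defines an analytic function on $\Omega=(\mathbb C\setminus\mathbb R)\cup J$, with $F(\bar z)=\overline{F(z)}$.

Let $E$ be the finite set consisting of the finite poles and the real points where $p$ or $w$ equals $0$ or $1$. From above, $F$ extends continuously to $\mathbb R\setminus E$.

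*Sign on the real line.* For $y\in\mathbb R\setminus E$, all the rational functions in (5) are real, so
$$\operatorname{Im}F(y+i0)=Q(y)\,p'(y)\Big(\arg\frac p{1-p}-\arg\frac w{1-w}\Big)(y+i0).$$
Both arguments lie in $[0,\pi]$, and $p'(y)>0$ because every $e_a'$ is positive. If $0<w(y)<1$, then $Q(y)>0$ and the second argument is $0$. Otherwise $Q(y)<0$ and the second argument is $\pi$. In both cases,
$$\operatorname{Im}F(y+i0)\ge0.\tag{6}$$

*Singularities.* Near a point of $E$ that is not a pole, (5) shows that $F$ grows at most logarithmically.

Now let $a\in\mathcal A$, possibly $a=\infty$. Both $1/p$ and $1/w$ are analytic at $a$ with a simple zero. In the upper half-plane,
$$\ell=\log(1-1/w)-\log(1-1/p),$$
so $\ell$ extends analytically to a neighborhood of $a$ and vanishes at $a$. The ratio $(1-p)/(1-w)$ is analytic and nonzero at $a$. Since
$$\varphi=p\,\ell+\log\frac{1-p}{1-w},$$
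the function $\varphi'$ is the derivative of a function analytic at $a$. Thus $F$ is bounded near each finite pole. If $\infty\in\mathcal A$, then $\varphi'=O(|z|^{-2})$ and $F=O(|z|^{2m-2})$ at infinity.

If $\infty\notin\mathcal A$, then at infinity $p,w=O(1)$, $p',w'=O(|z|^{-2})$, and $\ell=O(\log|z|)$. So in either case $F=O(|z|^{2m-2}\log|z|)$.

*Cauchy's formula.* Fix $x\in J$. Integrate $F(z)/(z-x)^{2m}$ around a large disc slit along $\mathbb R\setminus J$, with small detours around the points of $E$. By the estimates above, the contributions of the outer circle and the detours tend to zero. The two sides of the slits give
$$\frac{F^{(2m-1)}(x)}{(2m-1)!}=\frac1\pi\int_{\mathbb R\setminus J}\frac{\operatorname{Im}F(y+i0)}{(y-x)^{2m}}\,dy,$$
which is nonnegative by (6). ∎

**Proof of Theorem 1.** *Finite sums.* Suppose first that $L$ has the form (2). For $k\ge1$, put
$$\mu_k=\lambda_k(\bar y),\qquad p_k=\frac1{\mu_k}\sum_iu_i\lambda_k(Y_i)\,\sigma_i .$$
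The values of $\lambda_k$ at the two child means are $\mu_kp_k/w$ and $\mu_k(1-p_k)/(1-w)$. The affine term $\lambda_0$ contributes no gain. Hence
$$g=\sum_k\mu_k\,\mathrm{KL}(p_k\,\|\,w).\tag{7}$$
Each $p_k$, like $w$, is a convex combination of the $\sigma_i$ with all weights positive. So every pole occurs in it with a positive coefficient, and it maps $J$ into $(0,1)$. Lemma 6 applies to every term with the same $Q$, and summing gives (4).

*Limits.* Let $L$ be a uniform limit of losses $L_N$ of the form (2). Their gains $g_N$ converge uniformly to $g$. We show that the derivatives converge too.

Fix $x_0\in J$. Each nonconstant $\sigma_i$ is strictly increasing, so $0<\sigma_i(x_0)<1$. Choose a closed complex disc $\Delta$ centered at $x_0$, with $\Delta\cap\mathbb R\subset J$, on which $0\le\operatorname{Re}\sigma_i\le1$ for all $i$ and $c\le\operatorname{Re}w\le1-c$ for some $c>0$.

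Let $p$ be any convex combination of the $\sigma_i$, and put $w_\theta=(1-\theta)w+\theta p$. Taylor's formula gives
$$\mathrm{KL}(p\,\|\,w)=(p-w)^2\int_0^1(1-\theta)\Big(\frac1{w_\theta}+\frac1{1-w_\theta}\Big)d\theta .$$
On $\Delta$, both $w_\theta$ and $1-w_\theta$ have real part at least $(1-\theta)c$. The right side is therefore analytic there, with modulus at most $(2/c)|p-w|^2$. On $\Delta\cap\mathbb R$, it is at least $2(p-w)^2$.

The functions $p-w$ lie in the finite-dimensional real span of $1$ and the $e_a$. Equivalence of norms gives $\sup_\Delta|p-w|^2\le C\int_{\Delta\cap\mathbb R}(p-w)^2$. Applying these bounds to each term of (7) yields
$$\sup_\Delta|g_N|\le\frac Cc\int_{\Delta\cap\mathbb R}g_N,$$
and the right side is bounded in $N$. By Vitali's theorem, $g$ is analytic near $x_0$, and all derivatives of $g_N$ converge to those of $g$ there. This proves (4).

*Counting.* Suppose that $g$ is nonconstant and has $m$ local maxima in $J$. By analyticity, $F=Qg'$ is positive just before each of them and negative just after. So there are points $x_0<\dots<x_{2m-1}$ with $(-1)^jF(x_j)>0$. Every term of the divided difference
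$$F[x_0,\dots,x_{2m-1}]=\sum_j\frac{F(x_j)}{\prod_{i\ne j}(x_j-x_i)}$$
is then negative. But the divided difference equals $F^{(2m-1)}(\xi)/(2m-1)!$ for some $\xi\in J$, which contradicts (4).

Finally, the continuous function $g$ attains its maximum on $[t_-,t_+]$. If it does so inside a piece, then either that point is one of the local maxima just counted, or $g$ is constant on the piece and an endpoint is also optimal. ∎

## C PROOF OF THE BOUNDS FOR POLYNOMIAL KERNELS

Since $g$ is nonconstant, some $\sigma_i$ is nonconstant, and so $0<w<1$ on $I$. Suppose that $g$ has $M\ge1$ local maxima in $I$. Together with the minima between them, these give at least $2M-1$ zeros of $g'$.

**Proof of Theorem 4(a).** Expanding the gain gives $g=U/V$. The polynomial $N=U'V-UV'$ is nonzero. Its degree is at most $4D-2$, because its leading terms cancel if $U$ and $V$ both have degree $2D$.

If $w$ is constant, then $g$ is a nonnegative polynomial of degree at most $2D$, so $M\le D-1$.

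Otherwise, the maximal open interval containing $I$ on which $V>0$ is bounded. Let $e$ be one of its endpoints, so that $V(e)=0$. If $U(e)=0$, then $N(e)=0$. If $U(e)>0$, then $U/V\to+\infty$ at $e$, so $U/V$ has a local minimum between $e$ and the nearest of the $M$ maxima. Each endpoint thus supplies one further zero of $N$. Hence $2M+1\le4D-2$, and $M\le2D-2$. ∎

**Proof of Theorem 4(b).** If $s_k$ is nonconstant, then $0<s_k<\bar y_k$ on $I$. Below, sums and products run over these $k$. Since $w'=\sum_ks_k'$,
$$g'=\sum_ks_k'\,\ell_k,\qquad \ell_k=\log\frac{s_k(1-w)}{(\bar y_k-s_k)\,w}.$$
Let $b_1,\dots,b_\rho$ be a basis of the span of the $s_k'$, so that $1\le\rho\le\min(q,D)$. With $\operatorname{Wr}$ denoting the Wronskian, put
$$W_0=1,\quad W_j=\operatorname{Wr}(b_1,\dots,b_j),\qquad f_0=g',\quad f_j=\operatorname{Wr}(b_1,\dots,b_j,g').$$
Each $W_j$ is a nonzero polynomial of degree at most $j(D-1)$. Jacobi's identity for Wronskians states that
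$$(f_{j-1}/W_j)'=W_{j-1}f_j/W_j^2.\tag{8}$$

If $f_\rho\equiv0$, then the analytic function $g'$ lies in the span of the $b_j$. It then has fewer than $D$ zeros, and we are done. Otherwise, by (8), no $f_j$ vanishes identically.

Write $\#f$ for the number of distinct zeros of $f$ in $I$. Apply Rolle's theorem to (8) on each of the intervals cut out by the zeros of $W_j$. This gives
$$\#f_{j-1}\le\#f_j+\#W_{j-1}+2\,\#W_j+1\le\#f_j+3jD.\tag{9}$$

It remains to bound $\#f_\rho$. The polynomial $\Pi=w(1-w)\prod_ks_k(\bar y_k-s_k)$ has degree at most $2(q+1)D$. By Leibniz's rule,
$$g^{(i+1)}=\sum_ks_k^{(i+1)}\ell_k+R_i,$$
where $R_i$ is rational, $\Pi^iR_i$ is a polynomial, and $R_i=O(|t|^D)$ at infinity.

In the last column of $f_\rho$, the logarithmic terms form a pointwise linear combination of the other columns, so they can be deleted. Hence $\Pi^\rho f_\rho$ is a polynomial of degree at most $2(q+1)D\rho+(\rho+1)D$. Summing (9) and using $q\ge2$ and $\rho\le q$, we get
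$$2M-1\le\#g'\le2(q+1)D\rho+(\rho+1)D+\tfrac32D\rho(\rho+1)\le7qD\rho .$$
Therefore $M\le4qD\rho$. ∎

## D PROOF OF THE LOWER BOUNDS

We use two elementary facts. First, for a strictly concave loss and $0<w<1$, the gain vanishes exactly when $s=w\bar y$. Second, if a continuous function has $K$ strict local maxima, then every sufficiently close uniform approximation by a continuous function has a local maximum near each of them.

**Proof of Theorem 5(a).** Let the classes alternate, take weights proportional to $1,2,\dots,2,1$, and put $X_i=iT$. The two classes have equal total weight. So $g$ vanishes exactly where $S=\sum_i(-1)^{i-1}u_i\sigma_i$ does.

As $T\to\infty$, the values of $S$ at the $n-1$ midpoints between samples tend to $u_1,-u_1,u_1,\dots$. For large $T$, the gain is therefore positive at each midpoint and has a zero between consecutive midpoints. It also tends to zero at $\pm\infty$. This gives $n-1$ local maxima. ∎

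**Proof of Theorem 5(b).** Let $X_1<X_2$, so that $s=(\sigma_1,\sigma_2)/2$. In the notation of Corollary 2, the ratio
$$r=\frac{\sigma_1'}{\sigma_2'}=\frac{a_1}{a_2}\Big(\frac{x+a_2}{x+a_1}\Big)^2$$
is strictly decreasing. Hence $s_1(t)-r(\tau)s_2(t)$ increases strictly from $0$ until $t=\tau$, and decreases strictly afterward. Let $\Lambda_\tau$ be the positive multiple of the linear functional $v\mapsto v_1-r(\tau)v_2$ with $\Lambda_\tau(s(\tau))=1$.

Since $\bar y=s(+\infty)$, we have $\Lambda_\tau(\bar y)<1$. By continuity, for all $t,\tau$ in a small open interval $I$,
$$\Lambda_\tau(\bar y-s(t))<0<\Lambda_\tau(s(t)).$$
Choose distinct $\tau_1,\dots,\tau_K\in I$ and put $L=-\max(0,\Lambda_{\tau_1},\dots,\Lambda_{\tau_K})$. On $I$, the gain is $L(\bar y)+\max_k\Lambda_{\tau_k}(s(t))$. It has a strict local maximum at each $\tau_k$. Convolving $L$ with a narrow Gaussian gives an analytic concave loss that retains $K$ local maxima. ∎

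**Proof of Theorem 5(c).** Take two samples of equal weight and different classes, with $\sigma_{1,2}=w\pm\delta P$. Here $P$ has degree $D$ and $D$ simple zeros in $I$, and $\delta>0$ is small. For a strictly concave loss, the gain has a local maximum between any two consecutive zeros of $P$. Taking $w=t$ on $I=(1/4,3/4)$ makes both splitting functions increasing and proves the second assertion.

For the first assertion, take $I=(-1,1)$ and $w=(1+(1-\eta)T_D)/2$, where $T_D$ is the Chebyshev polynomial. Place the zeros of $P$ in a closed subinterval containing no extremum of $T_D$. For each $\eta\in(0,1)$, choose $\delta$ so that $0<\sigma_{1,2}<1$. The quadratic gain satisfies
$$\frac g{2\delta^2}=\frac{P^2}{1-(1-\eta)^2T_D^2}.$$
As $\eta\downarrow0$, this tends to infinity at the $D-1$ interior extrema of $T_D$ and has a finite limit at every other point of $I$. For small $\eta$, there is thus a further local maximum near each extremum, giving $2D-2$ in total. ∎

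**Proof of Theorem 5(d).** We construct $K\ge1$ local maxima using at most $4K+1$ classes. Put $M=2K$ and $w(t)=\frac12+t$. Let $\mathcal P$ be the set of polynomials $p$ of degree at most two with $0<p(0)<1$ and $p'(0)>0$. Write $\varphi_p=\mathrm{KL}(p\,\|\,w)$ and
$$\mathcal J(p)=\big(\varphi_p'(0),\dots,\varphi_p^{(M)}(0)\big)\in\mathbb R^M .$$

*The origin is interior to the convex hull of $\mathcal J(\mathcal P)$.* Otherwise some $\nu\ne0$ satisfies $\nu\cdot\mathcal J(p)\ge0$ for all $p\in\mathcal P$. Let $j$ be the last index with $\nu_j\ne0$. Replace $p(t)$ by $p(Rt)$, divide by $R^j$, and let $R\to\infty$. With $\kappa(p)=\mathrm{KL}(p\,\|\,\frac12)$, this gives
$$\nu_j\,(\kappa\circ p)^{(j)}(0)\ge0\qquad\text{for all }p\in\mathcal P .$$
We get a contradiction because this derivative takes both signs.

- For odd $j$, take $p=a+t$. The function $\kappa^{(j)}(a)$ is nonzero and odd about $a=\frac12$.
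- For $j=2$, take $p=a+t+ct^2$ with $a\ne\frac12$. The derivative is $\kappa''(a)+2c\kappa'(a)$, and $c$ is arbitrary.
- For even $j\ge4$, take $p=\delta P$ with $P=(t+e^{i\theta})(t+e^{-i\theta})$ and $0\le\theta<\pi/2$. As $\delta\downarrow0$, the derivative is $\delta(P\log P)^{(j)}(0)+O(\delta^2)$. Differentiating $P\log P=2\operatorname{Re}[P\log(t+e^{i\theta})]$ gives
$$(P\log P)^{(j)}(0)=2(j-3)!\,\big[(j-2)\cos j\theta-j\cos((j-2)\theta)\big].$$
This is negative at $\theta=0$ and positive for $\theta$ slightly below $\pi/(j-2)$.

*Prescribing the derivative.* Steinitz's theorem (1916) says that an interior point of the convex hull of a subset of $\mathbb R^M$ is interior to the hull of at most $2M$ of its points. Fix corresponding $p_1,\dots,p_{2M}\in\mathcal P$, allowing repetitions. Choose an open interval $I\ni0$ on whose closure these polynomials and $w$ have positive derivative and values in $(0,1)$.

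For a small fixed $\gamma>0$ and every small $\delta>0$, there is then a convex combination $G=\sum_kc_k\varphi_{p_k}$ with
$$G'(t)=-\gamma\prod_{i=1}^{M-1}(t-i\delta)+O(|t|^M).$$
The remainder is uniform in $\delta$, since the $p_k$ are fixed. At $t=(i+\frac12)\delta$ for $i=0,\dots,M-1$, the first term has order $\delta^{M-1}$ and alternates in sign, starting positive. For small $\delta$, the analytic function $G$ therefore has $K$ strict local maxima in $I$.

*Realizing $G$ as a gain.* For small $\eta>0$, give sample $k$ weight $\eta c_k$ and splitting function $p_k$, dropping samples of weight zero. Add one sample of weight $1-\eta$ with splitting function
$$p_0=\frac{w-\eta\sum_kc_kp_k}{1-\eta}=w+O(\eta).$$
All these functions are increasing quadratics on $I$ with values in $(0,1)$, and their weighted mean is $w$. They extend outside $I$ to CDFs of piecewise-linear kernels.

Assign each sample its own class. The entropy gain on $I$ is
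$$\eta G+(1-\eta)\,\mathrm{KL}(p_0\,\|\,w)=\eta\,\big(G+O(\eta)\big),$$
which has at least $K$ local maxima for small $\eta$. ∎
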